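\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tH}{\widetilde{H}}

\begin{document}
\title{On an exponentially convergent Radon spectral method for optimal control of nonsymmetric fractional diffusion on analytic strongly convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf\small Abstract}: We study an optimal control problem with an integral control constraint, governed by a nonsymmetric fractional diffusion-advection-reaction equation of order $\alpha$ with constant coefficients in dimension $d\ge2$. The domain is convex with an analytic boundary of positive curvature, and the fractional symbol is analytic on the unit sphere. We show that the weighted polynomial relation behind one-dimensional spectral methods has no counterpart in physical space, and we recover it through the Radon transform. For analytic data, the Radon transforms of the state and the adjoint state solve one-dimensional two-sided problems whose right-hand side is analytic up to the boundary, jointly in position and direction. Approximating this right-hand side by polynomials of degree $N$ gives a spectral method with $O(N^d)$ coupled unknowns. Its energy error is $O(N^{-s-\alpha/2})$ for data in $H^s$, for every $s\ge0$, and $O(e^{-cN})$ for analytic data. The same rates hold after the one-dimensional problems and the directions are discretized.

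\section{Introduction}

Fractional diffusion equations model transport with long jumps, such as the spreading of a contaminant in an aquifer. Such transport takes place in two or three dimensions and favours some directions over others. Its standard model is a mixture of directional fractional derivatives \cite{meer,ervinroop}. The high-order numerical theory, for the equation and for its optimal control, has mostly concerned an interval or the fractional Laplacian.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded convex domain with $0\in\Omega$. We treat the problem
\begin{equation}\label{cost}
\min_{q\in U_{ad}}\ \frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\gamma2\|q\|_{L^2(\Omega)}^2,\qquad U_{ad}=\Big\{q\in L^2(\Omega):\int_\Omega q\,dx\ge0\Big\},
\end{equation}
subject to
\begin{equation}\label{state}
Au:=\cL u+\lambda_1\cdot\nabla u+\lambda_2u=f+q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^d\setminus\Omega.
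\end{equation}
Here $f,u_d\in L^2(\Omega)$, and $\gamma>0$, $\lambda_1\in\R^d$, $\lambda_2\ge0$ are constants. The operator $\cL$ has the Fourier symbol
\[
m(\xi)=-\int_{\Sp}(i\,e\cdot\xi)^\alpha\,\Theta(de),\qquad 1<\alpha<2,
\]
where $\Theta$ is a finite positive measure on the unit sphere $\Sp$ whose support spans $\R^d$. For $d=1$ and $\Theta=\theta\delta_1+(1-\theta)\delta_{-1}$ this is the two-sided operator $\cL^\alpha_\theta=-[\theta\,{}_0D_x^\alpha+(1-\theta)\,{}_xD_1^\alpha]$. Our regularity results and convergence rates need the following assumption.
\begin{itemize}
\item[(A)] $\partial\Omega$ is real analytic with positive principal curvatures, and $m$ is real analytic on $\Sp$.
\end{itemize}
The condition on $m$ holds whenever $\Theta$ has an analytic density, however asymmetric.

In one dimension, $\cL_\theta^\alpha$ maps suitably weighted Jacobi polynomials to Jacobi polynomials \cite{ehr,maok}. The regularity theory of Ervin \cite{ervin} and the Petrov-Galerkin method of Zheng, Ervin and Wang \cite{zew} rest on this relation. Li, Cao and Wang \cite{lcw}, whose paper is our starting point, used it for \eqref{cost}-\eqref{state} on an interval. The lower-order terms and the coupling of state and adjoint state create further singularities, and the order they obtain stays below $2\alpha$ even for analytic data.

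In several dimensions, a similar relation holds for the fractional Laplacian on a ball \cite{dkk,xudarve}; with a reaction term it again leads to algebraic convergence \cite{hlzz}. For the same operator there are finite element estimates for optimal control \cite{dgo}, a formulation with smooth unknowns on smooth domains \cite{bruno}, and an $hp$ method on polygons with error $\exp(-cn^{1/4})$ for $n$ unknowns \cite{fmms}. Nonsymmetric operators behave differently. For symmetric $\cL$, with smooth symbol, domain and data, the solution of $\cL u=f$ is $\operatorname{dist}(x,\partial\Omega)^{\alpha/2}$ times a smooth function near the boundary \cite{grubb}. Without symmetry the exponent at a boundary point with outer normal $\nu$ is
\begin{equation}\label{sigma}
\sigma(\nu)=\frac\alpha2-\frac1\pi\arg m(\nu),
\end{equation}
see Eskin \cite{eskin} and Dipierro, Ros-Oton, Serra and Valdinoci \cite{drsv}. It varies along the boundary, and the higher terms of the expansion contain logarithms \cite{chdu}. To our knowledge, no method has been proved to converge exponentially in this setting, even for $\cL u=1$ on a disk.

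Our goal is such a method for the full problem \eqref{cost}-\eqref{state} under (A). The work has three steps.
\begin{enumerate}
\item[-] First, we find an unknown that has no boundary singularity.

The Radon transform turns the optimality system into one-dimensional two-sided systems, one for each direction. For analytic data their right-hand side $h(t,\nu)$ is analytic up to the boundary (Theorem \ref{regularity}). It follows that $\cL u$ is analytic on $\overline\Omega$ if and only if the Radon transform of $u$ is an explicit Jacobi weight times an analytic function. No weight in physical space has this property unless $\cL$ is symmetric (Theorem \ref{structure}).

\item[-] Second, we approximate $h$ by polynomials.

The resulting Galerkin problem is coercive for every degree and every convex domain (Theorem \ref{stability}). Under (A), the order of convergence is limited only by the data, and convergence is exponential for analytic data (Theorems \ref{linear} and \ref{control}). With $n$ unknowns the error is $\exp(-cn^{1/d})$, and the exponent $1/d$ is the best possible for a linear approximation space.

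\item[-] Finally, we reduce the computation of $h$ to finitely many one-dimensional problems.

It suffices to use $O(N^{d-1})$ directions, with an independent problem of size $O(N^2)$ in each (Theorem \ref{discrete}).
\end{enumerate}

Plane wave decompositions are classical for constant coefficient operators \cite{john}, and Willis \cite{willis} used them for anisotropic contact problems on ellipses. Our scheme is of Trefftz type: for polynomial data it satisfies the equation exactly and the exterior condition approximately. The proofs use the range theorem for the Radon transform \cite{helgason}, Angenent's parameter trick \cite{angenent}, and summation of Taylor series in the manner of Mittag-Leffler and Runge.

Section \ref{s2} collects the tools. Section \ref{s3} treats the optimality system and its regularity. The spectral method is analyzed in Section \ref{s4}, and its implementation in Section \ref{s5}.

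\section{Preliminary}\label{s2}

We write $\hat v(\xi)=\int e^{-ix\cdot\xi}v\,dx$ and $\langle\xi\rangle=1+|\xi|$. The letters $C,c$ denote positive constants that do not depend on the discretization or on summation indices. The symbol $m$ is continuous and positively homogeneous of degree $\alpha$, and
\begin{equation}\label{mprop}
m(-\xi)=\overline{m(\xi)},\qquad \operatorname{Re}m(\xi)\ge c|\xi|^\alpha .
\end{equation}
A function on a compact set is \emph{analytic} if it extends holomorphically to a complex neighbourhood of that set. Neighbourhoods of $\Sp$ are taken in $\{\nu\in\mathbb C^d:\nu\cdot\nu=1\}$. A family is \emph{uniformly analytic} if its members have a common neighbourhood and a common bound there.

\subsection{Jacobi polynomials and spherical harmonics}

For $a,b>0$ let $P_n^{a,b}$ be the Jacobi polynomials and $\omega^{a,b}(y)=(1-y)_+^a(1+y)_+^b$. Let $\mathcal D^{a,b}$ be the Fourier multiplier on $\R$ with symbol $|r|^{a+b}e^{i\pi(b-a)\operatorname{sgn}(r)/2}$.

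\begin{Lemma}\label{jacobi}
For all $a,b>0$ and $n\ge0$,
\[
\mathcal D^{a,b}\big[\omega^{a,b}P_n^{a,b}\big]=\frac{\Gamma(n+a+b+1)}{n!}\,P_n^{b,a}\quad\text{in }(-1,1).
\]
\end{Lemma}
\begin{proof}
For $0<a,b<1<a+b$ this is the relation of \cite{ehr}, quoted in \cite[Lemma 2.1]{lcw}, after an affine change of variable. Indeed,
\[
\cL_\theta^{a+b}=-\frac{\sin\pi(a+b)}{\sin\pi a+\sin\pi b}\,\mathcal D^{a,b}\quad\text{for}\quad\theta=\frac{\sin\pi b}{\sin\pi a+\sin\pi b}.
\]
Tested against a function in $C_c^\infty(-1,1)$, both sides of the claim are holomorphic in $(a,b)$ for $\operatorname{Re}a,\operatorname{Re}b>0$. The identity theorem gives the general case.
\end{proof}

Let $\{Y_{lj}\}_j$ be a real orthonormal basis of the space $\mathcal Y_l$ of spherical harmonics of degree $l$. We use two standard facts.
\begin{itemize}
\item {\bf Analyticity} (see \cite{seeley}). The coefficients of a uniformly analytic family on $\Sp$ are bounded by $Ce^{-cl}$. For every $\varepsilon>0$ the family $\{e^{-\varepsilon l}Y_{lj}\}$ is uniformly analytic.
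\item {\bf Funk-Hecke formula.} If $k-l$ is even, then
\begin{equation}\label{funk}
\int_\Sp(x\cdot\nu)^kY_{lj}(\nu)\,d\nu=c_{kl}|x|^kY_{lj}\Big(\frac x{|x|}\Big),\qquad c_{kl}=\frac{2^{1-k}\pi^{d/2}k!}{\Gamma(\frac{k-l}2+1)\Gamma(\frac{k+l+d}2)}.
\end{equation}
Thus $c_{kl}>0$ for $l\le k$ and $c_{kl}=0$ for $l>k$.
\end{itemize}

\subsection{Sobolev spaces and the Radon transform}

For a bounded convex open set $O$ and $s\ge0$, let $\tH^s(O)$ consist of the $H^s$ functions on the whole space that are supported in $\overline O$. Its dual is $H^{-s}(O)$. Let $\Pol_n$ be the polynomials on $\R^d$ of degree at most $n$. For each bounded $\cU\subset\mathbb C^d$,
\begin{equation}\label{inverse}
\sup_{\cU}|p|\le Ce^{Cn}\|p\|_{H^{-\alpha/2}(\Omega)},\qquad p\in\Pol_n .
\end{equation}
This follows by testing $p$ against $(\varepsilon^2-|x|^2)_+\,p$ and using the inequalities of Markov and Bernstein.

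For $\nu\in\Sp$ let $I_\nu=(t_-(\nu),t_+(\nu))=\{x\cdot\nu:x\in\Omega\}$, and put
\[
\Sigma=\{(t,\nu):t\in I_\nu\},\qquad \ell=\frac{t_+-t_-}2,\qquad y=\frac{2t-t_+-t_-}{2\ell}\in(-1,1),\qquad \beta=\alpha+d-1 .
\]
Under (A), the boundary point $x_\nu$ with outer normal $\nu$ is analytic in $\nu$, and hence so are $t_\pm$. We write $\Sigma_\delta$ for the complex $\delta$-neighbourhood of $\overline\Sigma$. A function $g(t,\nu)$ is \emph{even} if $g(-t,-\nu)=g(t,\nu)$. Define
\[
X=\{g\in L^2(\Sp;H^{\beta/2}(\R)):\ g\text{ is even and supported in }\overline\Sigma\}.
\]
Its dual $X'$ consists of the even $h$ with $\int_\Sp\|h(\cdot,\nu)\|^2_{H^{-\beta/2}(I_\nu)}d\nu<\infty$. The pairing is $\langle h,g\rangle=\iint h\cdot g\,dt\,d\nu$. We use the same notation for vector-valued functions.

The Radon transform $Rv(t,\nu)=\int_{x\cdot\nu=t}v$ satisfies $\widehat{Rv}(r,\nu)=\hat v(r\nu)$, where the transform on the left is taken in $t$. Define $E$ by $\widehat{Eg}(r\nu)=\hat g(r,\nu)$. Polar coordinates, together with $\sup|\hat v|\le C\|v\|_{L^2(\Omega)}$ for $|r|\le1$, show that
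\[
R:\tH^{\alpha/2}(\Omega)\to X\quad\text{and}\quad E:X\to H^{\alpha/2}(\R^d)
\]
are bounded. Moreover $ERv=v$. The adjoint $R^*:X'\to H^{-\alpha/2}(\Omega)$ is $R^*h(x)=\int_\Sp h(x\cdot\nu,\nu)\,d\nu$. We need the classical range theorem in the following form.

\begin{Lemma}\label{range}
If $g\in X$ is orthogonal to all $t^kY_{lj}(\nu)$ with $k<l$, then $g=Rv$ for some $v\in\tH^{\alpha/2}(\Omega)$.
\end{Lemma}
\begin{proof}
We use two results from \cite[Chapter I]{helgason}. An even function in $C_c^\infty(\R\times\Sp)$ whose $k$-th moment in $t$ is a homogeneous polynomial of degree $k$ in $\nu$, for each $k$, is the Radon transform of a function in $C_c^\infty(\R^d)$. A function in $C_c(\R^d)$ whose integrals vanish on all hyperplanes missing a compact convex set is supported in that set.

Let $\varphi$ be a radial mollifier supported in $|x|\le\varepsilon$, and let $g^\varepsilon$ be the convolution of $g$ and $R\varphi$ in $t$. The two results apply to each partial sum of the spherical harmonic expansion of $g^\varepsilon$. The images of these sums under $E$ are therefore supported in one ball, and so is their $L^2$ limit $Eg^\varepsilon=\varphi*Eg$. By the second result, $\varphi*Eg$ is supported within distance $\varepsilon$ of $\Omega$. Let $\varepsilon\to0$ and take $v=Eg$.
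\end{proof}

\section{The optimal control problem}\label{s3}

\subsection{The first-order optimality condition}

In what follows $\cA$ denotes either the state operator $A$ or the matrix operator
\begin{equation}\label{matrix}
\begin{pmatrix}A&\gamma^{-1/2}\\-\gamma^{-1/2}&A^*\end{pmatrix}.
\end{equation}
In both cases the symbol satisfies $|\cA(\xi)|\le C\langle\xi\rangle^\alpha$, and its Hermitian part is $\operatorname{Re}m(\xi)+\lambda_2$ times the identity. By the Poincar\'e inequality and the Lax-Milgram lemma, the problem
\begin{equation}\label{system}
\cA U=F\ \text{ in }\Omega,\qquad U\in\tH^{\alpha/2}(\Omega),
\end{equation}
is well posed for $F\in H^{-\alpha/2}(\Omega)$. We write $\bar z$ for the mean of $z$ over $\Omega$.

\begin{Lemma}\label{optimality}
Let $U^i=(u^i,\gamma^{-1/2}z^i)$, $i=0,1$, solve \eqref{system} for the operator \eqref{matrix} and the data $F^0=(f,-\gamma^{-1/2}u_d)$ and $F^1=(1,0)$. Then $\gamma-\bar z^1>0$. The optimal state, adjoint state and control of \eqref{cost}-\eqref{state} are
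\begin{equation}\label{reduction}
(u,\gamma^{-1/2}z)=U^0+\mu U^1,\qquad q=\mu-\frac z\gamma,\qquad\text{where}\quad\mu=\frac{\max\{0,\bar z^0\}}{\gamma-\bar z^1}.
\end{equation}
\end{Lemma}
\begin{proof}
The operator $S=A^{-1}$ is bounded on $L^2(\Omega)$, and the reduced cost is strongly convex. As in \cite{lcw}, its unique minimizer is the projection of $-z/\gamma$ onto $U_{ad}$, where $z=S^*(u-u_d)$. That is, $q=\mu-z/\gamma$ with $\gamma\mu=\max\{0,\bar z\}$. Hence $(u,\gamma^{-1/2}z)$ solves \eqref{system} with data $F^0+\mu F^1$.

From $z^1=S^*S(1-z^1/\gamma)$ we get $\gamma-z^1=\gamma^2(\gamma+S^*S)^{-1}1$, which has positive mean. Solving $\gamma\mu=\max\{0,\bar z^0+\mu\bar z^1\}$ gives the formula for $\mu$.
\end{proof}

We now split \eqref{system} by directions. Put $c_d=\frac12(2\pi)^{1-d}$, and let
\[
B_\nu:\tH^{\beta/2}(I_\nu)\to H^{-\beta/2}(I_\nu)\quad\text{have the symbol}\quad c_d|r|^{d-1}\cA(r\nu).
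\]
The function $r\mapsto m(r\nu)$ is a positive multiple of the symbol of $\cL^\alpha_\theta$ with $\theta=\int(e\cdot\nu)_+^\alpha d\Theta/\int|e\cdot\nu|^\alpha d\Theta$. So, apart from the factor $|r|^{d-1}$, $B_\nu$ is the state operator or optimality system of \cite{lcw}.

The operators $B_\nu$ are bounded and coercive, uniformly in $\nu$. Together they define an isomorphism $B:X\to X'$. Its inverse $G$ acts in each direction by $G_\nu=B_\nu^{-1}$, and
\begin{equation}\label{coercive}
\|Gw\|_X\le C\|w\|_{X'},\qquad\langle w,Gw\rangle\ge c\|w\|_{X'}^2 .
\end{equation}
We call $h=BRU\in X'$ the \emph{plane wave density} of the solution $U$ of \eqref{system}.

\begin{Theorem}\label{plane}
The plane wave density is the unique $h\in X'$ such that
\begin{equation}\label{dual}
R^*h=F,\qquad\langle v,Gh\rangle=0\quad\forall v\in\ker R^* .
\end{equation}
Moreover, $RU=Gh$ and $U=EGh$.
\end{Theorem}
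\begin{proof}
Plancherel's formula in polar coordinates gives $\langle\cA U,V\rangle=\langle BRU,RV\rangle$ for $V\in\tH^{\alpha/2}(\Omega)$. Thus $R^*h=F$. Since $Gh=RU$, we have $EGh=U$, and $\langle v,Gh\rangle=\langle R^*v,U\rangle=0$ for $v\in\ker R^*$. Uniqueness follows from \eqref{coercive}.
\end{proof}

\subsection{Regularity for the optimal control problem in Radon space}

The first lemma gives analyticity along the boundary. We state it in any dimension and for any order, because it is used again in Section \ref{s5}.

\begin{Lemma}\label{parameter}
Let $O\subset\R^n$ be bounded, open and convex, and let $s>0$. Assume the following.
\begin{itemize}
\item The symbol $\cB(\xi)$ is holomorphic and bounded by $C\langle\xi\rangle^{2s}$ in a cone $|\operatorname{Im}\xi|<c|\operatorname{Re}\xi|$, and the multiplier $\cB$ is coercive on $\tH^s(O)$.
\item The map $\Phi_\tau(x)$ is smooth in $(\tau,x)$ and holomorphic in $\tau$ near $0\in\mathbb C^k$. It equals $x$ if $\tau=0$ or if $x$ is outside a fixed compact set. For real $\tau$ it is a diffeomorphism of $\R^n$ that preserves $O$.
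\item $V\in\tH^s(O)$ solves $\cB V=F$ in $O$, where $F$ is holomorphic with $|F|\le1$ on a complex neighbourhood $\cU$ of $\overline O$.
\end{itemize}
Then, for $\chi\in C_c^\infty(\R^n)$, the maps
\[
\tau\mapsto V\circ\Phi_\tau\in H^s(\R^n),\qquad\tau\mapsto\chi\cdot(\cB V)\circ\Phi_\tau\in H^{-s}(\R^n)
\]
extend from real $\tau$ to bounded holomorphic maps on a complex ball about $0$. The radius and the bound depend only on $O,s,\Phi,\chi,\cU$ and the constants in the assumptions on $\cB$.
\end{Lemma}
\begin{proof}
We may assume that $\chi=1$ near $\overline O$. Write $\Phi_\tau(x)-\Phi_\tau(x')=J_\tau(x,x')(x-x')$, where $J_\tau$ is the mean of $\nabla\Phi_\tau$ over the segment $[x',x]$. For small $\tau$ this matrix is uniformly close to the identity. Define
\begin{gather*}
b_\tau(x,x',\eta)=\chi(x)\chi(x')\,\cB(J_\tau^{-T}\eta)\,\frac{\det\nabla\Phi_\tau(x')}{\det J_\tau},\\
P_\tau v(x)=(2\pi)^{-n}\iint e^{i(x-x')\cdot\eta}\,b_\tau(x,x',\eta)\,v(x')\,dx'd\eta .
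\end{gather*}
The map $J\mapsto\cB(J^{-T}\eta)$ is holomorphic and bounded by $C\langle\eta\rangle^{2s}$ on a fixed complex neighbourhood of the identity. By Cauchy's estimates, each derivative of $b_\tau$ in $(x,x')$ is $O(\langle\eta\rangle^{2s})$.

Expand $b_\tau$ in a Fourier series in $(x,x')$ on a large cube. With a fixed cutoff $\chi_1$ equal to $1$ on $\operatorname{supp}\chi$, this gives
\[
P_\tau=\sum_{j,j'}\chi_1e^{ij\cdot x}\,b_{\tau,jj'}(D)\,\chi_1e^{ij'\cdot x},\qquad|b_{\tau,jj'}(\eta)|\le C_L(\langle j\rangle\langle j'\rangle)^{-L}\langle\eta\rangle^{2s}\quad\text{for all }L.
\]
Multiplication by $e^{ij\cdot x}$ has norm $O(\langle j\rangle^s)$ on $H^{\pm s}$. So the series converges in norm, and $P_\tau:H^s\to H^{-s}$ is bounded and holomorphic in $\tau$.

For real $\tau$, Kuranishi's substitution $\eta=J_\tau^T\xi$ gives
\begin{equation}\label{conj}
P_\tau(v\circ\Phi_\tau)=\chi\cdot(\cB v)\circ\Phi_\tau,\qquad v\in\tH^s(O).
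\end{equation}
To justify it, take $v\in C_c^\infty(O)$, replace $\cB(\xi)$ by $\cB(\xi)e^{-\varepsilon\xi\cdot\xi}$, let $\varepsilon\to0$, and use density. The operator $P_0:\tH^s(O)\to H^{-s}(O)$ is invertible. By a Neumann series, $P_\tau$ has a bounded holomorphic inverse between these spaces for small $\tau$. Then $V_\tau=P_\tau^{-1}(F\circ\Phi_\tau)$ is holomorphic. By \eqref{conj}, $V_\tau$ and $P_\tau V_\tau\in H^{-s}(\R^n)$ are the required extensions.
\end{proof}

Let $\rho$ be the gauge of $\Omega$, that is, the positively homogeneous function of degree one with $\Omega=\{\rho<1\}$. Under (A) it is analytic away from $0$. For a function $\psi$ on $\Sp$, define the measure $\Lambda_\psi=\psi(x/|x|)\,\delta(\rho(x)-1)$ on $\partial\Omega$. For a distribution $\Psi$ with continuous Fourier transform of polynomial growth, define
\[
\cT\Psi(t,\nu)=\frac{c_d}{2\pi}\int_\R e^{irt}|r|^{d-1}\hat\Psi(r\nu)\,dr
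\]
as a distribution. Thus $\cT=c_d|D_t|^{d-1}R$. The next lemma says that $\cT$, seen from inside $\Sigma$, does not detect an analytic layer on $\partial\Omega$.

\begin{Lemma}\label{layer}
Assume {\rm(A)}. Let $F$ and $\psi$ range over uniformly analytic families on $\overline\Omega$ and $\Sp$. Then the restrictions of $\cT(F1_\Omega)$ and $\cT\Lambda_\psi$ to $\Sigma$ extend to uniformly analytic families on $\overline\Sigma$.
\end{Lemma}
\begin{proof}
Write $y=\cos\vartheta$. The point $x_0=\frac{1+y}2x_\nu+\frac{1-y}2x_{-\nu}$ lies on the hyperplane $x\cdot\nu=t$. For $\sin\vartheta\ne0$ it lies in $\Omega$, and for each unit vector $\eta\perp\nu$ there is a unique $r=r(\vartheta,\nu,\eta)>0$ with
\[
x:=x_0+r\sin\vartheta\,\eta\in\partial\Omega .
\]
By convexity this ray meets $\partial\Omega$ transversally. So $r$ and $J:=\eta\cdot\nabla\rho(x)/\sin\vartheta$ are analytic and positive for $\sin\vartheta\ne0$.

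Since $\nabla\rho(x_\nu)=\nu/t_+$, Taylor's formula near $\vartheta=0$, with $r$ as a free variable, gives
\[
\rho(x_0+r\sin\vartheta\,\eta)-1=\frac{\vartheta^2}2\Big(r^2\,\eta^T\nabla^2\rho(x_\nu)\eta-\frac\ell{t_+}\Big)+O(\vartheta^3).
\]
The left side divided by $\sin^2\vartheta$ is therefore analytic, and its $r$-derivative is $J$. Positive curvature means that $\eta^T\nabla^2\rho(x_\nu)\eta>0$, so at $\vartheta=0$ the quotient has a simple positive zero in $r$. By the implicit function theorem, $r$ and $J$ extend as positive analytic functions across $\vartheta=0$. The same holds at $\vartheta=\pi$. Note that $r$, $J$ and $x$ are invariant under $(\vartheta,\eta)\mapsto(-\vartheta,-\eta)$.

For $0<\vartheta<\pi$, polar coordinates about $x_0$ in the hyperplane give
\begin{align*}
R\Lambda_\psi&=\sin^{d-3}\vartheta\int_{\Sp\cap\nu^\perp}\psi(x/|x|)\,r^{d-2}J^{-1}\,d\eta,\\
R(F1_\Omega)&=\sin^{d-1}\vartheta\int_{\Sp\cap\nu^\perp}\int_0^1F(x_0+\zeta r\sin\vartheta\,\eta)\,\zeta^{d-2}r^{d-1}\,d\zeta\,d\eta .
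\end{align*}
For $d=2$ the integral in $\eta$ is a sum of two terms. Using local analytic frames of $\nu^\perp$, we see that the integrals are uniformly analytic in $(\vartheta,\nu)$. They are even and $2\pi$-periodic in $\vartheta$, hence uniformly analytic in $(y,\nu)\in[-1,1]\times\Sp$. So both transforms have the form $(1-y^2)_+^{(d-3)/2}\phi(y,\nu)$ with $\phi$ uniformly analytic.

It remains to apply $|D_t|^{d-1}=\ell^{1-d}|D_y|^{d-1}$. If $d$ is odd, this is a differential operator and $(d-3)/2$ is a nonnegative integer, so the claim follows. If $d$ is even, then $|D_y|^{d-1}=\pm\partial_y^{d-1}\mathcal H$, where $\mathcal H$ is the Hilbert transform. Expand $(1-y^2)^{(d-2)/2}\phi$ in Chebyshev polynomials $T_n$. The coefficients are $O(e^{-cn})$ on a complex neighbourhood of $\Sp$. The claim now follows from the classical formulas $\mathcal H[(1-y^2)_+^{-1/2}]=0$ and $\mathcal H[(1-y^2)_+^{-1/2}T_n]=-T_n'/n$, $n\ge1$, on $(-1,1)$.
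\end{proof}

\begin{Theorem}\label{regularity}
Assume {\rm(A)}, and let $\cU$ be a complex neighbourhood of $\overline\Omega$. There are $\delta,C>0$ such that, for every bounded holomorphic $F$ on $\cU$, the plane wave density of the solution of \eqref{system} extends holomorphically to $\Sigma_\delta$, and
\[
\sup_{\Sigma_\delta}|h|\le C\sup_\cU|F| .
\]
In particular, if $f$ and $u_d$ are analytic on $\overline\Omega$, then the optimal state and adjoint state satisfy $(Ru,\gamma^{-1/2}Rz)=Gh$ with $h$ analytic on $\overline\Sigma$.
\end{Theorem}
\begin{proof}
Let $\sup_\cU|F|=1$. Let $\Psi=\cA U\in H^{-\alpha/2}(\R^d)$ be computed on the whole space, so that $h=\cT\Psi$ in $\Sigma$. The distribution $\Psi-F1_\Omega$ is supported in $\{\rho\ge1\}$. We will write it as a superposition of analytic layers on the dilates of $\partial\Omega$.

Use the coordinates $\rho=\rho(x)$ and $e=x/|x|$. Choose a smooth $\chi(\rho)$ equal to $1$ for $\rho\le2$ and to $0$ for $\rho\ge3$, and split
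\[
\Psi-F1_\Omega=\Psi'+\Psi'',\qquad\Psi'=\chi\,(\Psi-F1_\Omega),\qquad\Psi''=(1-\chi)\Psi .
\]

\emph{Step 1: the near part.} Choose $\chi_0\in C_c^\infty(0,\infty)$ equal to $1$ on $[\frac12,4]$. For a small skew-symmetric matrix $\tau$, put
\[
\Phi_\tau(x)=\frac{\rho(x)}{\rho(x')}\,x',\qquad x'=\exp\big(\chi_0(\rho(x))\tau\big)x,\qquad\Phi_\tau(0)=0.
\]
For real $\tau$ this map preserves $\rho$ and rotates $e$. By (A) it is holomorphic in $\tau$, and $\cA(\xi)$ extends holomorphically to a cone. Lemma \ref{parameter} shows that
\[
\tau\mapsto\Psi'(\rho,\exp(\tau)e)=\chi\,\big(\Psi\circ\Phi_\tau-(F\circ\Phi_\tau)1_\Omega\big)
\]
extends to a bounded holomorphic map into $H^{-1}(\R\times\Sp)$ on a ball $|\tau|<2\varepsilon_0$, where $|\tau|$ is the operator norm.

Let $\Psi'_l$ be the component of $\Psi'$ of degree $l$ in $e$, and regard its harmonics as polynomials. The projection onto this component commutes with rotations. By the identity theorem, $\|\Psi'_l(\rho,\exp(\tau)e)\|_{H^{-1}}\le C$ for complex $|\tau|\le\varepsilon_0$.

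Let $Q$ generate the rotations of the first coordinate plane. On $\mathcal Y_l$, the substitution $e\mapsto\exp(i\varepsilon_0Q)e$ is a positive self-adjoint operator. One of the harmonics $(e_1\pm ie_2)^l$ is an eigenfunction with eigenvalue $\exp(\varepsilon_0l)$. Take $\tau=i\varepsilon_0OQO^{-1}$ and average the squared norm over all orthogonal matrices $O$. The orthogonal group acts irreducibly on $\mathcal Y_l$, so Schur's lemma gives
\[
\frac{\exp(2\varepsilon_0l)}{\dim\mathcal Y_l}\,\|\Psi'_l\|_{H^{-1}(\R\times\Sp)}^2\le C .
\]
Hence $\Psi'=\sum\Psi'_{lj}(\rho)Y_{lj}(e)$, where $\Psi'_{lj}$ is supported in $[1,3]$ and $\|\Psi'_{lj}\|_{H^{-1}(\R)}\le Ce^{-cl}$.

\emph{Step 2: the far part.} Away from the origin, the convolution kernel $\mathcal K$ of $\cA$ is homogeneous of degree $-d-\alpha$. It is analytic there, because the Fourier transform of a homogeneous distribution that is analytic off the origin is again analytic off the origin \cite[Section 8.4]{hormander}. For $\rho\ge2$,
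\[
\Psi(\rho,e)=\rho^{-d-\alpha}\int_\Omega\mathcal K\big(x(e)-x'/\rho\big)\,U(x')\,dx',
\]
where $x(e)$ is the point of $\partial\Omega$ in the direction $e$. The argument of $\mathcal K$ stays in a compact subset of $\R^d\setminus\{0\}$. So the functions $\rho^{d+\alpha}\Psi''(\rho,\cdot)$ are uniformly analytic on $\Sp$, and $|\Psi''_{lj}(\rho)|\le C\rho^{-d-\alpha}e^{-cl}$.

Put $\Psi_{lj}=\Psi'_{lj}+\Psi''_{lj}$. The two steps give an $\varepsilon>0$ such that
\begin{equation}\label{decay}
|\langle\Psi_{lj},\varphi\rangle|\le Ce^{-2\varepsilon l}\sup_{\rho\ge1}\rho^{1-d}\big(|\varphi(\rho)|+|\varphi'(\rho)|\big).
\end{equation}

\emph{Step 3: summation of the layers.} Let $\Lambda_{lj}=\Lambda_{Y_{lj}}$. By the coarea formula,
\[
\hat\Psi(\xi)=\widehat{F1_\Omega}(\xi)+\sum_{l,j}\big\langle\Psi_{lj}(\rho),\,\rho^{d-1}\hat\Lambda_{lj}(\rho\xi)\big\rangle .
\]
By \eqref{decay}, the terms are $O(e^{-\varepsilon l}\langle\xi\rangle)$. We may therefore apply $\cT$ termwise, testing against functions in $C_c^\infty(\Sigma)$. Since $0\in I_\nu$, the map $(t,\nu)\mapsto(t/\rho,\nu)$ sends $\Sigma$ into $\Sigma$, and $\Sigma_\delta$ into $\Sigma_\delta$, for all $\rho\ge1$. We obtain
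\[
h(t,\nu)=\cT(F1_\Omega)(t,\nu)+\sum_{l,j}\big\langle\Psi_{lj}(\rho),\,\rho^{-1}(\cT\Lambda_{lj})(t/\rho,\nu)\big\rangle\quad\text{in }\Sigma,
\]
and only the restrictions of $\cT\Lambda_{lj}$ to $\Sigma$ enter. By Lemma \ref{layer}, for some $\delta>0$ these restrictions extend holomorphically to $\Sigma_{2\delta}$ with bound $Ce^{\varepsilon l}$, and the first term extends with bound $C$. By Cauchy's estimates and \eqref{decay}, each term of the series is holomorphic and $O(e^{-\varepsilon l})$ on $\Sigma_\delta$. This proves the estimate. The last assertion follows from Lemma \ref{optimality}.
\end{proof}

All boundary singularities are thus produced by the one-dimensional operators $G_\nu$. For $\cA=\cL$ these are explicit. With $\sigma$ from \eqref{sigma}, put
\[
a=a(\nu)=\sigma(\nu)+\frac{d-1}2,\qquad b=b(\nu)=\beta-a(\nu).
\]
By \eqref{mprop}, $a,b>(\beta-1)/2$, so $\omega^{a,b}\in\tH^{\beta/2}(-1,1)$. In the variable $y$ we have $B_\nu=c_d|m(\nu)|\ell^{-\beta}\mathcal D^{a,b}$, and Lemma \ref{jacobi} gives
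\begin{equation}\label{explicit}
G_\nu P_n^{b,a}=\frac{\ell(\nu)^\beta\,n!}{c_d\,|m(\nu)|\,\Gamma(n+\alpha+d)}\;\omega^{a,b}P_n^{a,b}.
\end{equation}

\begin{Theorem}\label{structure}
Assume {\rm(A)}, and let $u\in\tH^{\alpha/2}(\Omega)$.
\begin{itemize}
\item[\rm(i)] $\cL u|_\Omega$ is analytic on $\overline\Omega$ if and only if $Ru=\omega^{a(\nu),b(\nu)}(y)\,\psi(y,\nu)$ with $\psi$ analytic on $[-1,1]\times\Sp$.
\item[\rm(ii)] If $u\ne0$ and $\cL(pu)|_\Omega$ is analytic on $\overline\Omega$ for all $p\in\Pol_1$, then $\cL$ is symmetric.
\end{itemize}
In particular, for nonsymmetric $\cL$ there is no nonzero weight $w\in\tH^{\alpha/2}(\Omega)$ such that $\cL$ maps $w$ times every polynomial to a polynomial in $\Omega$.
\end{Theorem}
\begin{proof}
(i) The generating function
\[
\sum_nP_n^{a,b}(y)\zeta^n=2^{a+b}\Delta^{-1}(1-\zeta+\Delta)^{-a}(1+\zeta+\Delta)^{-b},\qquad\Delta=(1-2y\zeta+\zeta^2)^{1/2},
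\]
is holomorphic in $|\zeta|<1$ for $y\in[-1,1]$. Hence $|P_n^{a,b}|\le C_\varepsilon e^{\varepsilon n}$ on $[-1,1]$ for every $\varepsilon>0$, locally uniformly in complex $a,b$. The orthogonality relations remain valid for $\operatorname{Re}a,\operatorname{Re}b>0$, and the reciprocals of the normalizing constants are $O(n+1)$.

It follows that a function is analytic on $[-1,1]\times\Sp$ if and only if it equals $\sum_n\psi_n(\nu)P_n^{a,b}(y)$, with $\psi_n$ holomorphic and $O(e^{-cn})$ on a fixed complex neighbourhood of $\Sp$. For necessity, subtract the Chebyshev truncation of degree $n-1$ in the integral that defines $\psi_n$. For sufficiency, use Bernstein's bound for polynomials on a thin ellipse. The same holds for $P_n^{b,a}$.

By \eqref{explicit}, $h$ is therefore analytic on $\overline\Sigma$ if and only if $Gh/\omega^{a,b}$ is. If $\cL u$ is analytic, then so is $h=BRu$ by Theorem \ref{regularity}. If $h$ is analytic, then so is $\cL u=R^*h$.

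(ii) By (i), $Ru=\omega^{a,b}\psi$ and $R(x_ju)=\omega^{a,b}\psi^{(j)}$ with analytic factors. For $\eta\perp\nu$, let $\partial_\eta$ be the derivative in $\nu$ along $\eta$ at fixed $t$. Differentiating $\hat u(r\nu)$ gives
\[
\partial_\eta Ru=-\sum_j\eta_j\,\partial_tR(x_ju).
\]
Divide by $\omega^{a,b}$. Since $a+b$ is constant, we find that $(\partial_\eta a)\,\psi\log\frac{1-y}{1+y}$ is meromorphic in $y$ near $y=1$. So $\partial_\eta a(\nu)=0$ whenever $\psi(\cdot,\nu)\not\equiv0$. Such $\nu$ are dense, because $\psi$ is analytic and nonzero and $\Sp$ is connected. Hence $\arg m$ is constant on $\Sp$. It is also odd, so $m$ is real.
\end{proof}

\section{Radon spectral method}\label{s4}

We discretize \eqref{dual} with the spaces
\begin{align*}
W_N&=\operatorname{span}\{t^kY_{lj}(\nu):\ 0\le k,l\le N,\ k-l\text{ even}\},\\
K_N&=\operatorname{span}\{t^kY_{lj}(\nu):\ 0\le k<l\le N,\ k-l\text{ even}\},
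\end{align*}
taken componentwise for systems. They have dimension $O(N^d)$ and depend neither on the domain nor on the operator. By \eqref{funk}, $R^*$ maps $W_N$ onto $\Pol_N$, with kernel $K_N$.

The scheme for \eqref{system} reads: given $F_N\in\Pol_N$, find $h_N\in W_N$ such that
\begin{equation}\label{scheme}
R^*h_N=F_N,\qquad\langle v,Gh_N\rangle=0\quad\forall v\in K_N,
\end{equation}
and set $U_N=EGh_N$. The function $U_N$ need not vanish outside $\Omega$, so we measure its error on all of $\R^d$. The first result does not use (A).

\begin{Theorem}\label{stability}
For every $N\ge0$, problem \eqref{scheme} has a unique solution. If $F=F_N$, then
\begin{equation}\label{cea}
\|U-U_N\|_{H^{\alpha/2}(\R^d)}+\|h-h_N\|_{X'}\le C\inf\{\|h-w\|_{X'}:\ w\in W_N,\ R^*w=F\}.
\end{equation}
For a fixed polynomial $F$, the right side tends to zero as $N\to\infty$.
\end{Theorem}
\begin{proof}
Take any $w\in W_N$ with $R^*w=F_N$. Then \eqref{scheme} is a problem for $v=h_N-w\in K_N$, which is uniquely solvable by \eqref{coercive}. If $F=F_N$, then \eqref{dual} and \eqref{scheme} give
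\[
c\|v\|_{X'}^2\le\langle v,G(h_N-w)\rangle=\langle v,G(h-w)\rangle\le C\|v\|_{X'}\|h-w\|_{X'} .
\]
This proves \eqref{cea}, since $U-U_N=EG(h-h_N)$.

By Lemma \ref{range}, any $g\in X$ that annihilates all $K_N$ lies in the range of $R$, and so annihilates $\ker R^*$. Thus $\bigcup_NK_N$ is dense in $\ker R^*$. Since $h-w\in\ker R^*$, the infimum tends to zero.
\end{proof}

To obtain a rate, we must approximate $h$ while keeping $R^*h$ exactly fixed. Taylor truncation in $t$ respects this constraint but may diverge on $\Sigma$. We use a summation method instead.

\begin{Lemma}\label{approx}
For each $\delta>0$ there are $\kappa_1\in(0,1)$ and $c,C>0$ with the following property. Let $h$ be even and holomorphic with $|h|\le1$ on $\Sigma_\delta$, and let $R^*h$ be a polynomial of degree at most $\kappa_1N$ in $\Omega$. Then some $w\in W_N$ satisfies
\[
R^*w=R^*h,\qquad\sup_\Sigma|h-w|\le Ce^{-cN}.
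\]
\end{Lemma}
\begin{proof}
Let $D\subset\mathbb C$ be a convex open neighbourhood of $[0,1]$, so thin that $(\zeta t,\nu)\in\Sigma_\delta$ for $\zeta\in\overline D$ and $(t,\nu)\in\overline\Sigma$. The set $D^*=\{0\}\cup\{1/\zeta:\zeta\notin D\}$ is compact, has connected complement, contains a disk about $0$, and does not contain $1$. Runge's theorem gives a polynomial $\phi$ with
\[
\phi(0)=0,\qquad\phi(1)=1,\qquad|\phi|\le\tfrac12\ \text{ on }D^*.
\]
Let $k_0=\deg\phi$, $\kappa_1\le1/(2k_0)$ and $n=\lfloor\kappa_1N\rfloor$. For $N<2k_0$ the lemma follows from \eqref{funk}, so we may assume that $(n+1)k_0\le N$. Write
\[
\frac{1-\phi(\zeta)^{n+1}}{1-\zeta}=\sum_{k<(n+1)k_0}s_k\zeta^k .
\]
Then $s_k=1$ for $k\le n$. The left side is bounded on $D^*$ uniformly in $n$, so $|s_k|\le Ce^{Ck}$.

Let $\sum_kh^{[k]}(\nu)t^k$ be the Taylor series of $h$ at $t=0$, and put
\[
\tilde w(t,\nu)=\sum_ks_kh^{[k]}(\nu)t^k=\frac1{2\pi i}\oint_{\partial D}h(\zeta t,\nu)\,\frac{1-\phi(1/\zeta)^{n+1}}{\zeta-1}\,d\zeta .
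\]
Cauchy's formula gives $|h-\tilde w|\le C2^{-n}$ on $\Sigma$. The polynomial $R^*(h^{[k]}t^k)$ is the homogeneous part of degree $k$ of $R^*h$, which vanishes for $k>n$. Hence $R^*\tilde w=R^*h$.

Let $w$ be obtained from $\tilde w$ by deleting the harmonics of degree $l>N$. Then $w\in W_N$, since $h$ is even. The deleted terms have $l>k$, so $R^*w=R^*\tilde w$. The functions $h^{[k]}$ are bounded by $Ce^{Ck}$ on a fixed complex neighbourhood of $\Sp$. Therefore $|w-\tilde w|\le Ce^{Cn-cN}$ on $\Sigma$, with constants independent of $\kappa_1$. It remains to choose $\kappa_1$ small. If $h$ is real, we replace $w$ by its real part.
\end{proof}

\begin{Theorem}\label{linear}
Assume {\rm(A)}. There are $\kappa\in(0,1)$ and $c,C>0$, depending only on $\Omega$ and $\cA$, such that for all $F\in H^{-\alpha/2}(\Omega)$, all $N\ge0$ and all polynomials $F_N$ of degree at most $\kappa N$,
\[
\|U-U_N\|_{H^{\alpha/2}(\R^d)}+\|h-h_N\|_{X'}\le C\big(\|F-F_N\|_{H^{-\alpha/2}(\Omega)}+e^{-cN}\|F_N\|_{H^{-\alpha/2}(\Omega)}\big).
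\]
\end{Theorem}
\begin{proof}
Both $U$ and $h$ depend boundedly on $F$, so we may assume that $F=F_N$. Fix a bounded complex neighbourhood $\cU$ of $\overline\Omega$. Take $\delta$ from Theorem \ref{regularity} and $\kappa_1$ from Lemma \ref{approx}. For $\kappa\le\kappa_1$, these results and \eqref{cea} bound the error by $Ce^{-cN}\sup_\cU|F_N|$. By \eqref{inverse}, this is at most $Ce^{(C\kappa-c)N}\|F_N\|_{H^{-\alpha/2}(\Omega)}$. Choose $\kappa$ so that $C\kappa\le c/2$.
\end{proof}

We return to the control problem. Let $\Pi_N$ be the $L^2(\Omega)$ projection onto $\Pol_{\lfloor\kappa N\rfloor}$. For $i=0,1$, solve \eqref{scheme} with data $\Pi_NF^i$ to obtain $h_N^i$ and $U_N^i$. Following \eqref{reduction}, set
\begin{equation}\label{controlscheme}
\begin{gathered}
\bar z_N^i=\frac{\gamma^{1/2}}{|\Sp|\,|\Omega|}\big\langle(0,1),Gh_N^i\big\rangle,\qquad\mu_N=\frac{\max\{0,\bar z_N^0\}}{\gamma-\bar z_N^1},\\
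(u_N,\gamma^{-1/2}z_N)=U_N^0+\mu_NU_N^1,\qquad q_N=\mu_N-\frac{z_N}\gamma .
\end{gathered}
\end{equation}

\begin{Theorem}\label{control}
Assume {\rm(A)}. There is $N_0$, independent of $f$ and $u_d$, such that \eqref{controlscheme} is well defined for $N\ge N_0$. Let
\[
\mathcal E_N=\|u-u_N\|_{H^{\alpha/2}(\R^d)}+\|z-z_N\|_{H^{\alpha/2}(\R^d)}+\|q-q_N\|_{H^{\alpha/2}(\Omega)} .
\]
If $f,u_d\in H^s(\Omega)$ with $s\ge0$, then
\[
\mathcal E_N\le C_sN^{-s-\alpha/2}\big(\|f\|_{H^s(\Omega)}+\|u_d\|_{H^s(\Omega)}\big).
\]
If $f$ and $u_d$ are analytic on $\overline\Omega$, then $\mathcal E_N\le Ce^{-cN}$, where $C$ and $c$ also depend on the data.
\end{Theorem}
\begin{proof}
Put $\varepsilon_N=\|F^0-\Pi_NF^0\|_{H^{-\alpha/2}(\Omega)}+e^{-cN}\|F^0\|_{L^2(\Omega)}$. Since $Gh^i=RU^i$ and $R^*1=|\Sp|$, the formula for $\bar z_N^i$ gives $\bar z^i$ when $h_N^i$ is replaced by the exact density $h^i$. Also $\Pi_NF^1=F^1$. Theorem \ref{linear} therefore yields
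\[
\|U^0-U_N^0\|_{H^{\alpha/2}}+|\bar z^0-\bar z_N^0|\le C\varepsilon_N,\qquad\|U^1-U_N^1\|_{H^{\alpha/2}}+|\bar z^1-\bar z_N^1|\le Ce^{-cN}.
\]
For large $N$ we have $\gamma-\bar z_N^1\ge(\gamma-\bar z^1)/2>0$. As $|\bar z^0|\le C\|F^0\|_{L^2(\Omega)}$, it follows that $|\mu-\mu_N|\le C\varepsilon_N$ and $\mathcal E_N\le C\varepsilon_N$.

Extension to a cube and Jackson's theorem give $\|v-\Pi_Nv\|_{L^2(\Omega)}\le C_sN^{-s}\|v\|_{H^s(\Omega)}$. Since $(F^0-\Pi_NF^0,v)=(F^0-\Pi_NF^0,v-\Pi_Nv)$, we get $\varepsilon_N\le C_sN^{-s-\alpha/2}\|F^0\|_{H^s(\Omega)}$. For analytic data, the Bernstein-Walsh theorem \cite{siciak} provides polynomial approximations that converge geometrically on $\overline\Omega$. Hence $\varepsilon_N\le Ce^{-cN}$.
\end{proof}

\begin{Remark}
With $n=\dim W_N$, the error for analytic data is $O(\exp(-cn^{1/d}))$. The exponent $1/d$ cannot be improved for \eqref{system}. Fix a bounded complex neighbourhood $\cU$ of $\overline\Omega$ and any $n$-dimensional subspace of $H^{\alpha/2}(\R^d)$, and let $k$ be minimal with $\dim\Pol_k>n$. Some $F\in\Pol_k$ with $\sup_\cU|F|=1$ has a solution $U$ orthogonal to this subspace. By \eqref{inverse}, its distance from the subspace is $\|U\|_{H^{\alpha/2}}\ge c\|F\|_{H^{-\alpha/2}(\Omega)}\ge c\exp(-Cn^{1/d})$.
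\end{Remark}

\section{Numerical implementation}\label{s5}

For $\cA=\cL$, formula \eqref{explicit} and Jacobi orthogonality reduce the matrix of \eqref{scheme} to integrals over $\Sp$ of explicit functions, which are analytic under (A). With lower-order terms, or for the optimality system, $G_\nu$ has to be approximated.

\subsection{The one-dimensional problems}

Divide $(-1,1)$ at the points $\pm(1-2^{-i})$, $0\le i\le M$. Let $V_M$ consist of the functions in $C^d(\R)$ that vanish outside $(-1,1)$ and are polynomials of degree at most $M$ on each element. Then $V_M\subset H^{d+1}(\R)$ and $\dim V_M=O(M^2)$. In the variable $y$, let $G_{\nu,M}p\in V_M$ be the Galerkin approximation of $G_\nu p$.

\begin{Lemma}\label{oned}
For every polynomial $p$, uniformly in $\nu$,
\[
\|G_\nu p-G_{\nu,M}p\|_{H^{\beta/2}}\le Ce^{-cM}\sup_{y\in\mathbb C,\,|y|\le2}|p(y)| .
\]
\end{Lemma}
\begin{proof}
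Let the supremum be $1$ and put $g=G_\nu p$. We may assume that $M$ is large. The operators $B_\nu:\tH^{\beta/2+\varepsilon}(-1,1)\to H^{-\beta/2+\varepsilon}(-1,1)$ are uniformly bounded for $|\varepsilon|\le\frac12$ and uniformly invertible for $\varepsilon=0$. By \v Sne\u\i berg's theorem, invertibility on complex interpolation scales persists in an interval of indices, with length and bounds that depend only on these constants (see \cite[Appendix]{abes}). Hence $\|g\|_{H^{\beta/2+\varepsilon}}\le C$ for some $\varepsilon\in(0,\frac12)$.

Apply Lemma \ref{parameter} with $\Phi_\tau(y)=y+\tau\chi(y)(1-y^2)$, where $\chi$ is a cutoff equal to $1$ near $[-1,1]$. Point evaluation is bounded on $H^{\beta/2}$, since $\beta>1$. So for each $y\in(-1,1)$, $g$ extends holomorphically with bound $C$ to the disk with centre $y$ and radius $c(1-y^2)$.

For $1\le j\le M$, let $\chi_j\in V_M$ be the spline of degree $2d+1$ that equals $1$ for $|y|\le1-2^{1-j}$ and $0$ for $|y|\ge1-2^{-j}$. Multiplication by $1-\chi_j$ maps $\tH^{s'}(-1,1)$ to $\tH^s(-1,1)$ with norm at most $C2^{-j(s'-s)}$, for $0\le s\le s'\le d+1$. For integer indices this follows from the Leibniz rule and the Poincar\'e inequality, and in general by interpolation. Thus
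\[
\|g-\chi_jg\|_{H^{\beta/2}}\le C2^{-j\varepsilon}.
\]
The restrictions of $\chi_jg$ to the elements, rescaled to unit length, are uniformly analytic. Approximate each of them by a polynomial of degree $M$, with a Hermite correction that matches the derivatives up to order $d$ at both ends. This gives $v\in V_M$ with $\|\chi_jg-v\|_{H^{d+1}}\le C2^{j(d+1)}e^{-cM}$. Take $j=\lceil c'M\rceil$ with $c'$ small, and apply C\'ea's lemma.
\end{proof}

\subsection{The fully discrete scheme}

Take a cubature on $\Sp$ with nodes $\nu_i$ and positive weights $\varpi_i$ that is exact for degree $M$. A product Gauss rule does this with $O(M^{d-1})$ nodes. Define
\[
\mathfrak g_M(v,w)=\sum_i\varpi_i\int_{I_{\nu_i}}v(t,\nu_i)\cdot\big(G_{\nu_i,M}w(\cdot,\nu_i)\big)(t)\,dt .
\]
Let $G_M$ act in each direction by $G_{\nu,M}$. It preserves evenness, because $V_M$ is symmetric.

\begin{algorithm}[H]
\caption{Radon spectral algorithm}\label{alg}
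\begin{algorithmic}[1]
\STATE For each node $\nu_i$, apply $G_{\nu_i,M}$ to a basis of the polynomials of degree at most $N$. Assemble $\mathfrak g_M$ on $W_N$.
\STATE For $i=0,1$, use \eqref{funk} to find $w^i\in W_N$ with $R^*w^i=\Pi_NF^i$.
\STATE Find $\tilde h_N^i\in w^i+K_N$ with $\mathfrak g_M(v,\tilde h_N^i)=0$ for all $v\in K_N$.
\STATE Define $(u_N,z_N,q_N)$ by \eqref{controlscheme}, with $\mathfrak g_M((0,1),\tilde h_N^i)$ in place of $\langle(0,1),Gh_N^i\rangle$ and $EG_M\tilde h_N^i$ in place of $U_N^i$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{discrete}
Assume {\rm(A)}. There is $K$, depending only on $\Omega$ and $\cA$, such that for $M\ge K(N+1)$ the systems in Step 3 are uniquely solvable, and Theorem \ref{control} holds for the output of Algorithm \ref{alg}.
\end{Theorem}
\begin{proof}
The set $\Sigma$ contains a cylinder $(-t_0,t_0)\times\Sp$. Test $w\in W_N$ against $(t_0^2-t^2)_+^{d+1}w$. As for \eqref{inverse}, we find that $|w|\le Ce^{CN}\|w\|_{X'}$ on any fixed bounded complex set.

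In the variable $y$, $B_\nu$ is a linear combination of the fixed multipliers $r_+^\beta$, $r_-^\beta$, $r|r|^{d-1}$ and $|r|^{d-1}$, with coefficients analytic in $\nu$. So $G_\nu$ is analytic in $\nu$. For $v,w\in W_N$, the function $\nu\mapsto\int v\cdot G_\nu w\,dt$ is then holomorphic and bounded by $Ce^{CN}\|v\|_{X'}\|w\|_{X'}$ on a fixed neighbourhood of $\Sp$. Its cubature error is at most $Ce^{-cM}$ times this bound. Together with Lemma \ref{oned}, this gives
\[
\|(G-G_M)w\|_X\le\eta\|w\|_{X'},\qquad|\langle v,Gw\rangle-\mathfrak g_M(v,w)|\le\eta\|v\|_{X'}\|w\|_{X'},
\]
with $\eta=Ce^{CN-cM}$.

Let $c_0$ be the coercivity constant in \eqref{coercive}, and choose $K$ so that $\eta\le\frac12c_0e^{-N}$. Then $\mathfrak g_M$ is coercive on $W_N$, and Step 3 is uniquely solvable. For $v=\tilde h_N^i-h_N^i\in K_N$,
\[
\tfrac12c_0\|v\|_{X'}^2\le\mathfrak g_M(v,v)=\langle v,Gh_N^i\rangle-\mathfrak g_M(v,h_N^i)\le\eta\|v\|_{X'}\|h_N^i\|_{X'} .
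\]
By Theorem \ref{linear}, $\|h_N^i\|_{X'}\le C\|F^i\|_{L^2(\Omega)}$. Hence $h_N^i$, $U_N^i$ and $\bar z_N^i$ change by at most $Ce^{-N}\|F^i\|_{L^2(\Omega)}$, and the proof of Theorem \ref{control} applies.
\end{proof}

For analytic data, accuracy $\varepsilon$ is reached with $N$ and $M$ of order $\log(1/\varepsilon)$. The algorithm then factors $O(N^{d-1})$ independent matrices of size $O(N^2)$ and one matrix of size $O(N^d)$. The solution is stored through its density. Evaluating its Radon or Fourier transform in a further direction costs one more one-dimensional solve.

\begin{example}
This example checks the normalization. Let $\Omega$ be the unit ball, $\cA=\cL$, $F=1$ and $N=0$. Then $h_0=1/|\Sp|$, and \eqref{explicit} gives
\[
Gh_0=\frac{2^{d-1}\pi^{d/2-1}\Gamma(d/2)}{|m(\nu)|\,\Gamma(\alpha+d)}\,(1-t)_+^{a(\nu)}(1+t)_+^{b(\nu)} .
\]
For $m=|\xi|^\alpha$, the duplication formula shows that this is the Radon transform of
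\[
\frac{\Gamma(d/2)}{2^\alpha\,\Gamma(1+\frac\alpha2)\,\Gamma(\frac{d+\alpha}2)}\,(1-|x|^2)_+^{\alpha/2},
\]
which is Getoor's exact solution \cite{getoor}.
\end{example}

\section{Conclusion}

We have shown that, under (A), the boundary singularities of nonsymmetric fractional diffusion become one-dimensional after a Radon transform. This includes those caused by the variable exponent, by advection and reaction, and by the coupling in the optimality system. For analytic data the remaining unknown is analytic up to the boundary. Its polynomial approximation gives a coercive spectral method whose state, adjoint state and control converge exponentially.

The method needs constant coefficients and a convex domain. Without (A) we have proved quasi-optimality, and convergence for polynomial data, but no rate. The constants $\kappa$ and $K$ are not explicit, the analysis assumes exact arithmetic and exact one-dimensional stiffness matrices, and we report no computations. Well-conditioned bases of $K_N$ for a given domain, and rates on convex polygons, remain to be found.

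\begin{thebibliography}{99}\small
\bibitem{angenent} S. B. Angenent, Nonlinear analytic semiflows, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990).
\bibitem{abes} P. Auscher, S. Bortz, M. Egert, O. Saari, Nonlocal self-improving properties: a functional analytic approach, Tunisian J. Math. 1 (2019).
\bibitem{bruno} O. P. Bruno, S. Sachan, Weakly-singular formulation of the fractional Laplacian operator, arXiv:2602.17970.
\bibitem{chdu} O. Chkadua, R. Duduchava, Pseudodifferential equations on manifolds with boundary: Fredholm property and asymptotic, Math. Nachr. 222 (2001).
\bibitem{dgo} M. D'Elia, C. Glusa, E. Ot\'arola, A priori error estimates for the optimal control of the integral fractional Laplacian, SIAM J. Control Optim. 57 (2019).
\bibitem{drsv} S. Dipierro, X. Ros-Oton, J. Serra, E. Valdinoci, Non-symmetric stable operators: regularity theory and integration by parts, Adv. Math. 401 (2022).
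\bibitem{dkk} B. Dyda, A. Kuznetsov, M. Kwa\'snicki, Fractional Laplace operator and Meijer G-function, Constr. Approx. 45 (2017).
\bibitem{ervin} V. J. Ervin, Regularity of the solution to fractional diffusion, advection, reaction equations in weighted Sobolev spaces, J. Differential Equations 278 (2021).
\bibitem{ehr} V. J. Ervin, N. Heuer, J. P. Roop, Regularity of the solution to 1-D fractional order diffusion equations, Math. Comp. 87 (2018).
\bibitem{ervinroop} V. J. Ervin, J. P. Roop, Variational solution of fractional advection dispersion equations on bounded domains in $\R^d$, Numer. Methods Partial Differential Equations 23 (2007).
\bibitem{eskin} G. I. Eskin, Boundary Value Problems for Elliptic Pseudodifferential Equations, Amer. Math. Soc., 1981.
\bibitem{fmms} M. Faustmann, C. Marcati, J. M. Melenk, C. Schwab, Exponential convergence of $hp$-FEM for the integral fractional Laplacian in polygons, SIAM J. Numer. Anal. 61 (2023).
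\bibitem{getoor} R. K. Getoor, First passage times for symmetric stable processes in space, Trans. Amer. Math. Soc. 101 (1961).
\bibitem{grubb} G. Grubb, Fractional Laplacians on domains, a development of H\"ormander's theory of $\mu$-transmission pseudodifferential operators, Adv. Math. 268 (2015).
\bibitem{hlzz} Z. Hao, H. Li, Z. Zhang, Z. Zhang, Sharp error estimates of a spectral Galerkin method for a diffusion-reaction equation with integral fractional Laplacian on a disk, Math. Comp. 90 (2021).
\bibitem{helgason} S. Helgason, The Radon Transform, 2nd ed., Birkh\"auser, 1999.
\bibitem{hormander} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.
\bibitem{john} F. John, Plane Waves and Spherical Means Applied to Partial Differential Equations, Interscience, 1955.
\bibitem{lcw} S. Li, W. Cao, Y. Wang, On spectral Petrov-Galerkin method for solving optimal control problem governed by a two-sided fractional diffusion equation, arXiv:2106.10436.
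\bibitem{maok} Z. Mao, G. E. Karniadakis, A spectral method (of exponential convergence) for singular solutions of the diffusion equation with general two-sided fractional derivative, SIAM J. Numer. Anal. 56 (2018).
\bibitem{meer} M. M. Meerschaert, D. A. Benson, B. B\"aumer, Multidimensional advection and fractional dispersion, Phys. Rev. E 59 (1999).
\bibitem{seeley} R. T. Seeley, Eigenfunction expansions of analytic functions, Proc. Amer. Math. Soc. 21 (1969).
\bibitem{siciak} J. Siciak, On some extremal functions and their applications in the theory of analytic functions of several complex variables, Trans. Amer. Math. Soc. 105 (1962).
\bibitem{willis} J. R. Willis, Hertzian contact of anisotropic bodies, J. Mech. Phys. Solids 14 (1966).
\bibitem{xudarve} K. Xu, E. Darve, Spectral method for the fractional Laplacian in 2D and 3D, arXiv:1812.08325.
\bibitem{zew} X. Zheng, V. J. Ervin, H. Wang, Optimal Petrov-Galerkin spectral approximation method for the fractional diffusion, advection, reaction equation on a bounded interval, J. Sci. Comput. 86 (2021).
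\end{thebibliography}

\end{document}
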